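\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ML}{\mathrm{ML}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Privacy Proof for Hidden Sparse Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden CountSketch publishes a noisy sketch of a regression dataset and keeps the hashes and signs secret. Das and Dasgupta proved R\'enyi and $(\varepsilon,\delta)$ privacy guarantees for it under replace-one adjacency. We give a shorter proof of their theorem, with the same constants. One unreleased column gives both neighbouring rows the maximal norm, and a single application of H\"older's inequality then yields both guarantees. The proof needs no monotonicity in the row norm, no property of R\'enyi divergence beyond its definition, and no conversion theorem. The method also covers the hidden multi-level sketch for $\ell_1$ regression. Combined with Harris's inequality, it determines the exact privacy of Hidden CountSketch.
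\end{abstract}

\section{Introduction}\label{sec:intro}
A curator who holds sensitive regression data can publish a small private sketch and leave the fitting to others. If the features and responses form a matrix $A$, the release is
\[
\tilde A=SA+E,
\]
where $S$ is a random matrix with few rows and $E$ is Gaussian noise. \citet{DD25} showed that a sparse $S$ requires a large amount of noise when it is public, and that secrecy of $S$ lowers this requirement. Their main result, Theorem~5.3 of that paper, is the privacy guarantee for a secret CountSketch matrix. It is the bound that sets the noise level of their algorithm.

The bound is stated in terms of rows whose norm is exactly the permitted maximum $B$. Much of the original proof is spent on getting from a general dataset to this case. It removes the unchanged rows by translation invariance and quasi-convexity of R\'enyi divergence, and obtains an estimate that depends on the norms of the two exchanged rows. It then shows that the estimate increases with each norm, by constructing a Gaussian channel and applying data processing in both directions. We ask: \emph{can the bound be proved directly for the released sketch, without these reductions?}

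We show that it can. In the analysis, we give each exchanged row one more coordinate, chosen so that its norm becomes $B$, and we give the noise one more column, which is never released. The two releases are then reweightings of one random matrix, and the law of each weight does not depend on the data. H\"older's inequality compares the expectations of an arbitrary nonnegative function of the two releases. One choice of function gives the R\'enyi bound and another gives the $(\varepsilon,\delta)$ bound. The complete proof is in Section~\ref{sec:guarantee}.

Two further results follow, and the main proof depends on neither. We recover the privacy theorem of \citet{DD25} for $\ell_1$ regression. We also show that orthogonal rows are the worst case for Hidden CountSketch, which gives exact formulas for its privacy. The lower bounds and utility bounds of \citet{DD25} are separate results that we do not revisit.

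\section{Related Work}\label{sec:related}
\paragraph{Private sparse sketches.}
CountSketch is due to \citet{CCF04} and was applied to regression by \citet{CW17}. The multi-level sketch is due to \citet{MOW23}. The closest work is \citet{DD25}, which contains the hidden versions of both sketches, the statements of Theorems~\ref{thm:main} and~\ref{thm:l1}, and the only earlier proofs of them that we know. We keep their averaging over the bucket and sign, their H\"older exponents, and their use of the geometric mean, since these produce the constants in the statement. We replace the rest of the argument.

\paragraph{Privacy amplification.}
Without signs, a secret hash is the random allocation scheme analysed by \citet{FS25}, \citet{DCO25} and \citet{SK26}. These works treat the addition or removal of a record, where a Gaussian mixture is compared with a single Gaussian in each direction. Replacing a record leads to a comparison of two mixtures.

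\paragraph{Change of measure.}
Describing R\'enyi divergence through test functions is standard \citep{ACD15,BDKRW21}. Our inequality~\eqref{eq:key} combines the ideas behind probability preservation and the weak triangle inequality \citep[Propositions~10 and~11]{Mir17}. A Gaussian change of measure followed by H\"older's inequality is also a familiar route to Harnack inequalities \citep{ATW06}. The formula for $\varepsilon$ is that of \citet{CKS20}, and we rederive it in one line. Lifting a ball to a sphere with one extra coordinate is a known device, used for example in inner product search \citep{NS15}.

\section{Preliminaries}\label{sec:prelim}
Fix $d\ge1$ and $B>0$. A dataset is a matrix $A\in\R^{n\times(d+1)}$ whose rows have $\ell_2$ norm at most $B$. We impose no rank condition. Datasets $A,A'$ are \emph{neighbouring} if they agree outside one row, and $\tilde A,\tilde A'$ denote the corresponding releases. We write $e_j$ for a standard basis vector and $x_+=\max\{x,0\}$. All functions and sets are assumed measurable.

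\begin{definition}[Differential privacy and R\'enyi divergence \citep{DR14,Mir17}]
A release is $(\varepsilon,\delta)$-DP if $\Pr[\tilde A\in\T]\le e^\varepsilon\Pr[\tilde A'\in\T]+\delta$ for all neighbouring $A,A'$ and all sets $\T$. If $\tilde A,\tilde A'$ have positive densities $p,q$ and $\alpha>1$, then
\[
D_\alpha(\tilde A\,\|\,\tilde A')=\frac1{\alpha-1}\log\int p\,(p/q)^{\alpha-1}.
\]
\end{definition}

The main proof uses H\"older's inequality, the weighted inequality of arithmetic and geometric means (AM--GM), and the following identity. If $G$ has i.i.d.\ $\N(0,1)$ entries, $H$ is a fixed matrix of the same shape and $F\ge0$, then taking the ratio of the two Gaussian densities gives
\begin{equation}\label{eq:shift}
\E F(G+H)=\E\big[e^{\langle H,G\rangle-\|H\|_F^2/2}F(G)\big].
\end{equation}
Here $F$ may also depend on randomness that is independent of $G$.

\section{Privacy via an Unreleased Column}\label{sec:main}

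\subsection{\texorpdfstring{$\ell_2$ Regression}{L2 Regression}}
Algorithm~\ref{alg:hcs} describes the mechanism at an arbitrary noise level $\sigma>0$.

\begin{algorithm}[ht]
\caption{Hidden CountSketch \citep{DD25}}\label{alg:hcs}
\begin{algorithmic}[1]
\Require Dataset $A$, number of buckets $r$, noise level $\sigma$.
\State For each $k\in[n]$, pick a uniform bucket $h(k)\in[r]$ and a uniform sign $g_k$, all independently.
\State Independently, pick $E\in\R^{r\times(d+1)}$ with i.i.d.\ $\N(0,\sigma^2)$ entries.
\State Output only $\tilde A=\sum_{k=1}^n g_ke_{h(k)}A_{k,:}+E$.
\end{algorithmic}
\end{algorithm}

Put $t=B/\sigma$. For independent standard Gaussians $Z_1,\dots,Z_r$, define
\[
L_j=e^{-t^2/2}\cosh(tZ_j),\qquad
\bar L=\frac1r\sum_{j=1}^rL_j,\qquad
M_m(t,r)=\E[\bar L^m],\qquad
K(\gamma,t)=\E[L_1^{-\gamma}].
\]
These moments are finite for $m,\gamma>0$, because $1\le\cosh x\le e^{|x|}$.

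\subsection{Privacy Guarantee}\label{sec:guarantee}
We first write the two releases as reweightings of the same matrix.

\begin{lemma}[Change of measure]\label{lem:com}
For any neighbouring $A,A'$, there are a random matrix $Y$ and random variables $U,V$ on one probability space such that each of $U,V$ has the law of $\bar L$ and, for every $f\ge0$,
\begin{equation}\label{eq:com}
\E f(\tilde A)=\E[Uf(Y)],\qquad \E f(\tilde A')=\E[Vf(Y)].
\end{equation}
\end{lemma}

\begin{proof}
Let the datasets differ in row $i$, where they equal $a^\top$ and $a'^\top$. The padded vector
\[
b=\sigma^{-1}\Big(a,\ \sqrt{B^2-\|a\|_2^2}\Big)\in\R^{d+2}
\]
has norm exactly $t$. Let $G$ be an independent $r\times(d+2)$ standard Gaussian matrix with rows $G_j$, let $G^-$ be $G$ without its last column, and set $Y=\sum_{k\ne i}g_ke_{h(k)}A_{k,:}+\sigma G^-$. Adding $\pm e_jb^\top$ to $G$ adds $\pm e_ja^\top$ to $Y$, so \eqref{eq:shift} gives
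\[
\E f(Y\pm e_ja^\top)=\E\big[e^{\pm\langle b,G_j\rangle-t^2/2}f(Y)\big].
\]
Average over the $2r$ choices of bucket and sign. The left side becomes $\E f(\tilde A)$, and the right side becomes $\E[Uf(Y)]$ with
\[
U=\frac1r\sum_{j=1}^re^{-t^2/2}\cosh\langle b,G_j\rangle.
\]
The $\langle b,G_j\rangle$ are i.i.d.\ $\N(0,t^2)$, so $U$ has the law of $\bar L$. Since $Y$ does not involve row $i$, padding $a'$ to $b'$ in the same way gives $V$ with the same $Y$.
\end{proof}

\begin{theorem}[Privacy of Algorithm~\ref{alg:hcs}; Theorem~5.3 of \citealp{DD25}]\label{thm:main}
For $\alpha>1$, let
\[
\rho(\alpha)=\min_{\substack{m\in\mathbb N\\ m>\alpha}}\frac1{\alpha-1}\left[\frac\alpha m\log M_m(t,r)+\frac{r(m-\alpha)}m\log K\left(\frac{m(\alpha-1)}{(m-\alpha)r},t\right)\right].
\]
Then $D_\alpha(\tilde A\,\|\,\tilde A')\le\rho(\alpha)$ for all neighbouring $A,A'$ and all $\alpha>1$. For every $\delta\in(0,1)$, the release is $(\varepsilon,\delta)$-DP with
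\[
\varepsilon=\min_{\alpha>1}\varepsilon_\alpha,\qquad
\varepsilon_\alpha=\rho(\alpha)+\log\frac{\alpha-1}\alpha-\frac{\log\delta+\log\alpha}{\alpha-1}.
\]
\end{theorem}

\begin{proof}
Fix $m>\alpha>1$, and put $\theta=1-\frac1\alpha$ and $\gamma=\frac{m(\alpha-1)}{(m-\alpha)r}$, so that $r\gamma(\frac1\alpha-\frac1m)=\theta$. By AM--GM, $\bar L\ge\prod_jL_j^{1/r}$, and hence $\E[V^{-r\gamma}]\le K(\gamma,t)^r$. The numbers $\frac1m$, $\frac1\alpha-\frac1m$ and $\theta$ are positive and sum to one. For $f\ge0$, Lemma~\ref{lem:com} and H\"older's inequality therefore give
\begin{align*}
\E\big[f(\tilde A)^\theta\big]
&=\E\Big[(U^m)^{\frac1m}\,(V^{-r\gamma})^{\frac1\alpha-\frac1m}\,\big(Vf(Y)\big)^\theta\Big]\\
&\le M_m(t,r)^{\frac1m}\,K(\gamma,t)^{r(\frac1\alpha-\frac1m)}\,\big(\E f(\tilde A')\big)^\theta.
\end{align*}
After minimising over $m$, this reads
\begin{equation}\label{eq:key}
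\E\big[f(\tilde A)^\theta\big]\le\big(e^{\rho(\alpha)}\,\E f(\tilde A')\big)^\theta .
\end{equation}

For the R\'enyi bound, let $p,q$ be the densities of $\tilde A,\tilde A'$ and take $f=\min\{p/q,k\}^\alpha$ with $k>0$. The left side of \eqref{eq:key} is $I_k=\int p\min\{p/q,k\}^{\alpha-1}\in(0,\infty)$, and $\E f(\tilde A')\le I_k$ because $q\min\{p/q,k\}\le p$. Thus $I_k\le(e^{\rho(\alpha)}I_k)^\theta$, that is, $I_k\le e^{(\alpha-1)\rho(\alpha)}$. Let $k\to\infty$.

For the DP bound, take $f=\one_\T$ and write $x=\Pr[\tilde A'\in\T]$. By \eqref{eq:key}, the definition of $\varepsilon_\alpha$, and AM--GM,
\[
\Pr[\tilde A\in\T]\le\big(e^{\rho(\alpha)}x\big)^\theta
=\Big(\frac{e^{\varepsilon_\alpha}x}{\theta}\Big)^{\theta}\Big(\frac{\delta}{1-\theta}\Big)^{1-\theta}
\le e^{\varepsilon_\alpha}x+\delta .
\]
Minimising over $\alpha$ completes the proof.
\end{proof}

\subsection{\texorpdfstring{$\ell_1$ Regression}{L1 Regression}}\label{sec:l1}
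The hidden multi-level sketch, as analysed by \citet{DD25}, stacks $C$ levels. Level $\kappa$ has $N_\kappa$ buckets and a sampling rate $p_\kappa\in(0,1]$. Each row enters level $\kappa$ with probability $p_\kappa$ and is then added, with no sign, to a uniform bucket of that level. These choices are secret and independent across rows and levels. Independent $\N(0,\sigma^2)$ noise is added to every entry. The bucket weights published with the sketch are fixed by the public parameters, so they play no part in the privacy analysis.

With $L^\ML_j=e^{tZ_j-t^2/2}$ for independent standard Gaussians $Z_j$, define
\[
M^\ML_m(t,N,p)=\E\Big[\Big(1-p+\frac pN\sum_{j=1}^NL_j^\ML\Big)^m\Big],\qquad
K^\ML(\gamma,t)=\E\big[(L_1^\ML)^{-\gamma}\big].
\]

\begin{theorem}[Privacy of the hidden $\ell_1$ sketch; Theorem~5.7 of \citealp{DD25}]\label{thm:l1}
Both conclusions of Theorem~\ref{thm:main} hold for the hidden multi-level sketch, with $\rho(\alpha)$ replaced by $\sum_{\kappa=1}^C\rho_\kappa(\alpha)$, where
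\[
\rho_\kappa(\alpha)=\min_{\substack{m\in\mathbb N\\ m>\alpha}}\frac1{\alpha-1}\left[\frac\alpha m\log M^\ML_m(t,N_\kappa,p_\kappa)+\frac{N_\kappa(m-\alpha)}m\log K^\ML\left(\frac{m(\alpha-1)p_\kappa}{(m-\alpha)N_\kappa},t\right)\right].
\]
\end{theorem}

The same padding applies, and $U$ and $V$ now factor over the levels. The full proof is in Appendix~\ref{app:proofs}.

\subsection{Exact Privacy of Hidden CountSketch}\label{sec:exact}
In Lemma~\ref{lem:com}, the data affect the pair $(U,V)$ only through the angle between $b$ and $b'$. Finding the worst angle gives the best possible form of Theorem~\ref{thm:main}.

\begin{theorem}[Exact privacy of Algorithm~\ref{alg:hcs}]\label{thm:exact}
Let $\bar L'$ be an independent copy of $\bar L$. For every $\alpha>1$ and $\varepsilon\in\R$,
\begin{align*}
\max_{A,A'}\ D_\alpha(\tilde A\,\|\,\tilde A')&=\frac1{\alpha-1}\log\big(\E[\bar L^\alpha]\,\E[\bar L^{1-\alpha}]\big),\\
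\max_{A,A',\T}\ \big(\Pr[\tilde A\in\T]-e^\varepsilon\Pr[\tilde A'\in\T]\big)&=\E\big[(\bar L-e^\varepsilon\bar L')_+\big],
\end{align*}
where $A,A'$ range over neighbouring datasets. Both maxima are attained when the exchanged rows are orthogonal and have norm $B$, and all other rows are zero.
\end{theorem}

Because $\cosh$ is even, $U$ and $V$ are positively dependent at every angle. They are independent at a right angle, and this is the least private case. The full proof is in Appendix~\ref{app:proofs}.

\section{Discussion}\label{sec:discussion}
\paragraph{Comparison with the original proof.}
Beyond the calculations credited in Section~\ref{sec:related}, the proof of \citet{DD25} has three stages.
\begin{enumerate}
\item \textbf{Monotonicity in the row norms.} This is the longest part of their Lemma~5.2. It identifies $M_m$ and $K$ with R\'enyi divergences in opposite directions, builds a channel that shortens a row while preserving the noise, and applies the data-processing inequality to each divergence. We need no substitute for these monotonicity statements. The weights in Lemma~\ref{lem:com} have the law of $\bar L$ for every pair of rows, so no other value of $t$ occurs.
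\item \textbf{Reduction to one row.} They condition on the other rows, subtract them by translation invariance, and undo the conditioning by joint quasi-convexity \citep{vEH14}. Here the other rows stay inside $Y$, and the proof never uses the law of $Y$.
\item \textbf{Conversion to $(\varepsilon,\delta)$-DP.} They invoke the theorem of \citet{CKS20}. Here the guarantee is the indicator case of \eqref{eq:key}, followed by AM--GM.
\end{enumerate}
The first two savings have the same source. We do not require $U$ and $V$ to be functions of the observed matrix, so they may depend on a column that is never released and ignore the rows that did not change. The one application of H\"older's inequality, which the original proof also needs, then acts on the actual releases.

\section{Conclusion}
The privacy theorem for Hidden CountSketch follows from a Gaussian shift in one extra dimension and two classical inequalities. The same change of measure handles the multi-level sketch. For CountSketch it also gives exact formulas, which address the question of tighter accounting raised by \citet{DD25}. The proof of those formulas relies on the random signs, and we leave the exact privacy of the multi-level sketch open.

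\appendix
\section{\texorpdfstring{Proofs for Sections~\ref{sec:l1} and~\ref{sec:exact}}{Proofs for Sections 4.3 and 4.4}}\label{app:proofs}
Theorem~\ref{thm:main} does not depend on this appendix. Both proofs below use the following observation. If positive weights $U,V$ satisfy \eqref{eq:com} and $\theta=1-1/\alpha$, then H\"older's inequality gives
\begin{equation}\label{eq:two}
\E\big[f(\tilde A)^\theta\big]=\E\Big[(U^\alpha V^{1-\alpha})^{\frac1\alpha}\big(Vf(Y)\big)^\theta\Big]
\le\big(\E[U^\alpha V^{1-\alpha}]\big)^{\frac1\alpha}\big(\E f(\tilde A')\big)^\theta .
\end{equation}
Hence a bound $\E[U^\alpha V^{1-\alpha}]\le e^{(\alpha-1)\rho}$ implies \eqref{eq:key} with $\rho$ in place of $\rho(\alpha)$. The last two paragraphs of the proof of Theorem~\ref{thm:main} then apply unchanged.

\paragraph{Proof of Theorem~\ref{thm:l1}.}
Take $b,b',G$ as in Lemma~\ref{lem:com}, with $r=\sum_\kappa N_\kappa$. Let $Y$ be the contribution of the rows other than $i$, plus $\sigma G^-$. Row $i$ contributes $sa^\top$, where $s\in\{0,1\}^r$ marks its buckets. For fixed $s$, identity~\eqref{eq:shift} with $H=sb^\top$ gives
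\[
\E f(Y+sa^\top)=\E\Big[f(Y)\prod_{j:\,s_j=1}e^{\langle b,G_j\rangle-t^2/2}\Big].
\]
The levels of $s$ are independent. Averaging over $s$ therefore gives \eqref{eq:com} with $U=\prod_\kappa U_\kappa$ and $V=\prod_\kappa V_\kappa$, where
\[
U_\kappa=1-p_\kappa+\frac{p_\kappa}{N_\kappa}\sum_{j\in J_\kappa}e^{\langle b,G_j\rangle-t^2/2},
\]
$J_\kappa$ is the set of buckets of level $\kappa$, and $V_\kappa$ has $b'$ in place of $b$. Weighted AM--GM gives
\[
V_\kappa\ge\prod_{j\in J_\kappa}\big(e^{\langle b',G_j\rangle-t^2/2}\big)^{p_\kappa/N_\kappa}.
\]
For $m>\alpha$, H\"older's inequality and the independence of the $G_j$ now yield
\begin{align*}
\E[U_\kappa^\alpha V_\kappa^{1-\alpha}]
&\le\big(\E[U_\kappa^m]\big)^{\frac\alpha m}\Big(\E\big[V_\kappa^{-m(\alpha-1)/(m-\alpha)}\big]\Big)^{\frac{m-\alpha}m}\\
&\le M^\ML_m(t,N_\kappa,p_\kappa)^{\frac\alpha m}\,
K^\ML\left(\frac{m(\alpha-1)p_\kappa}{(m-\alpha)N_\kappa},t\right)^{\frac{N_\kappa(m-\alpha)}m}.
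\end{align*}
The minimum of the right side over integers $m>\alpha$ is $e^{(\alpha-1)\rho_\kappa(\alpha)}$. The pairs $(U_\kappa,V_\kappa)$ use disjoint rows of $G$, so they are independent, and $\E[U^\alpha V^{1-\alpha}]\le e^{(\alpha-1)\sum_\kappa\rho_\kappa(\alpha)}$. The theorem follows from \eqref{eq:two}. \qed

\paragraph{Proof of Theorem~\ref{thm:exact}.}
We use the inequality of \citet{Har60} in the following form \citep[Theorem~2.15]{BLM13}. If $X$ has independent real coordinates, and $\varphi,\psi$ are bounded functions with $\varphi$ non-decreasing and $\psi$ non-increasing in each coordinate, then $\E[\varphi(X)\psi(X)]\le\E\varphi(X)\,\E\psi(X)$.

In the notation of Lemma~\ref{lem:com}, put $Z=Gb/t$, $Z'=Gb'/t$ and $c=\langle b,b'\rangle/t^2$. Then $Z=cZ'+\xi$, where $\xi\sim\N(0,(1-c^2)I_r)$ is independent of $Z'$. The mass that a centred Gaussian gives to an interval of fixed length does not increase as the midpoint moves away from zero. This also holds for variance zero. Hence, given $Z'$, the variables $|Z_j|$ are independent, and the law of $|Z_j|$ depends only on $|Z'_j|$ and is stochastically non-decreasing in it.

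Since $U$ increases with each $|Z_j|$, it follows that $\Pr[U>x\mid Z']$ is a coordinatewise non-decreasing function of $(|Z'_1|,\dots,|Z'_r|)$. The indicator $\one\{V\le y\}$ is a coordinatewise non-increasing function of the same vector. Harris's inequality gives, for all $x,y>0$,
\begin{equation}\label{eq:harris}
\Pr[U>x,\ V\le y]\le\Pr[U>x]\,\Pr[V\le y]=\Pr[\bar L>x,\ \bar L'\le y].
\end{equation}
For $u,v>0$ we have
\begin{align*}
u^\alpha v^{1-\alpha}&=\alpha(\alpha-1)\int_0^\infty\!\!\int_0^\infty\one\{u>x,\ v\le y\}\,x^{\alpha-1}y^{-\alpha}\,dx\,dy,\\
(u-e^\varepsilon v)_+&=\int_0^\infty\one\{u>x,\ v\le e^{-\varepsilon}x\}\,dx.
\end{align*}
The first identity and \eqref{eq:harris} give $\E[U^\alpha V^{1-\alpha}]\le\E[\bar L^\alpha]\,\E[\bar L^{1-\alpha}]$, and the upper bound on $D_\alpha$ follows from \eqref{eq:two}. The second identity, with \eqref{eq:com} and \eqref{eq:harris}, gives
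\[
\Pr[\tilde A\in\T]-e^\varepsilon\Pr[\tilde A'\in\T]
=\E\big[(U-e^\varepsilon V)\one_\T(Y)\big]
\le\E\big[(U-e^\varepsilon V)_+\big]
\le\E\big[(\bar L-e^\varepsilon\bar L')_+\big].
\]

For equality, let $a,a'$ be orthogonal with norm $B$, and let the other rows be zero. Then $Y=\sigma G^-$ and the last coordinates of $b,b'$ vanish, so $U$ and $V$ are functions of $Y$. By \eqref{eq:com}, they are the densities of $\tilde A$ and $\tilde A'$ with respect to the law of $Y$. They are independent because $c=0$. Consequently
\[
e^{(\alpha-1)D_\alpha(\tilde A\|\tilde A')}=\E[U^\alpha V^{1-\alpha}]=\E[\bar L^\alpha]\,\E[\bar L^{1-\alpha}],
\]
and the set $\T$ on which $U>e^\varepsilon V$ attains the second maximum. \qed

\end{document}
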